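# Inducing Paths for More Than Two Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

In a causal graph with latent variables, two measured variables can remain dependent under every conditioning on the other measured variables exactly when an inducing path joins them. We ask what replaces the inducing path for three or more variables. Call a set **S** of measured variables *inducible* if the graph can generate a quantity that is read without error from each member of **S**, but is not determined by all the remaining measured variables together. Measured variables take finitely many values, and the mechanisms are otherwise arbitrary.

A pair is inducible if and only if an inducing path joins it. For arbitrary sets we give a finite necessary and sufficient criterion, and a quadratic inequality that holds whenever the set is not inducible. If no measured variable outside **S** is an ancestor of another such variable, then inducibility of three variables reduces to linear equations over the integers and is decidable in polynomial time, while inducibility of four is PSPACE-complete. In unrestricted graphs it is PSPACE-complete already for three.

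## 1 Introduction

Causal inference from observational data must allow for dependencies that look direct and are not. When some variables are unmeasured, A and B can be dependent given every set of other measured variables, although neither is a direct cause of the other and they share no latent parent. Verma and Pearl (1990) showed that A and B cannot be separated exactly when an inducing path joins them. Spirtes (1991) built the Fast Causal Inference Algorithm on the graph that records these paths.

An inducing path has two ends, but a latent cause may have many effects. If several variables share a signal that the other measured variables do not account for, it is tempting to posit one latent cause that reaches all of them by unmeasured routes. Which graphs can produce this appearance? We study the question for finite-valued measured variables and a signal shared without error. We call a set that can share such a signal inducible.

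Theorem 1 shows that inducibility extends the notion of an inducing path. Theorem 2 characterizes it for every set in every directed acyclic graph. Theorems 3 and 4 determine how hard it is to recognize:

| Size of **S** | No measured variable outside **S** is an ancestor of another | Arbitrary graph |
|---|---|---|
| 2 | inducing path | inducing path |
| 3 | integer linear equations (polynomial time) | PSPACE-complete |
| any fixed size ≥ 4 | PSPACE-complete | PSPACE-complete |

Thus, unless NP = PSPACE, no tree, system of paths, or other efficiently checkable object of polynomial size does for triples in arbitrary graphs what the inducing path does for pairs. All proofs are collected in the Appendix.

## 2 Graphs and Models

Let G be a directed acyclic graph over **V**, and let **O** ⊆ **V** be the measured variables. The other variables are latent. Every vertex counts as its own ancestor.

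A **model** of G assigns to each X a noise variable $U_X$ and an equation $X=f_X(\mathrm{Parents}(X),U_X)$, with the noise variables mutually independent. Each measured variable takes finitely many values, but we place no bound on how many. Latent variables are unrestricted. A model is **finite** if all of its variables take finitely many values.

A path between measured variables A and B is an **inducing path over O** if each of its measured interior vertices is a collider, and each of its colliders is an ancestor of A or B. We use the following result of Verma and Pearl (1990), which is Theorem 1 of Spirtes (1991): some subset of **O** ∖ {A, B} d-separates A and B if and only if no inducing path over **O** joins them.

The **inducing path graph** has an edge between A and B when such a path exists. The edge has an arrowhead at A when some such path is into A.

## 3 Spurious Common Causes

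Throughout, **S** is a subset of **O** with at least two members, and **W** = **O** ∖ **S**. A random variable K is a **common part** of **S** in a model if for each A in **S** there is a function $g_A$ such that $K=g_A(A)$ with probability one.

We say that **S** is **inducible** if in some model of G it has a common part that is not, with probability one, a function of **W**. Equivalently, the common part has positive entropy conditional on every subset of **W**.

A latent parent of all the members of **S** makes **S** inducible, but it is not needed.

**Example 1.** Let $L_1,L_2,L_3$ be latent. For each j, let $H_j$ be a measured child of the two latent variables other than $L_j$, and let $A_j$ be a measured child of $L_j$ and $H_j$. Make the latent variables fair bits, and let every other variable be the sum of its parents modulo 2. Then
$$A_1=A_2=A_3=L_1+L_2+L_3 .$$
Complementing all three latent bits changes this sum and fixes every $H_j$. So the sum is independent of $(H_1,H_2,H_3)$. The $A_j$ behave like three copies of a latent variable unrelated to anything else that was measured, although no two of them share a parent.

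## 4 Inducing Weightings

For a vertex X, let **N**(X) be the set of vertices with a directed path to X on which no vertex other than X belongs to **W**. In particular X is in **N**(X).

For A in **S**, take the finest partition of **V** in which each of the following sets lies within a single class:

1. **N**(A);
2. **N**(X), for each ancestor X of A that belongs to **W**.

We call its classes the **A-classes**. The class containing A is **anchored**, and the others are **free**. A vertex that is not an ancestor of A forms a free A-class by itself.

An **inducing weighting** modulo m is a function $\lambda:\mathbf V\to\mathbb Z/m$ whose sum over every free class of every member of **S** is zero, and whose sum over **V** is not zero. In Example 1, take m = 2, and give weight 1 to the latent variables and 0 to the rest.

**Lemma 1:** If there is an inducing weighting, then in some finite model **S** has a common part that is uniformly distributed on at least two values and independent of **W**.

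**Theorem 1:** For **S** = {A, B} the following are equivalent:

1. an inducing path over **O** joins A and B;
2. there is an inducing weighting modulo 2;
3. **S** is inducible.

For larger sets a weighting is not necessary.

**Example 2.** Let $L_1,L_2,L_3$ be latent fair bits, and for each j introduce three measured variables. The variable $E_j$ is a child of the two latent variables other than $L_j$, and equals their sum modulo 2. The variable $F_j=L_jE_j$ is a child of $L_j$ and $E_j$. The variable $A_j$ is a child of $F_j$ and of the two latent variables other than $L_j$. It equals their common value if they agree, and equals $F_j$ otherwise.

Every $A_j$ is then the majority of the three bits. When the bits all agree, every $E_j$ and $F_j$ is zero, whichever value the majority has. So $\{A_1,A_2,A_3\}$ is inducible. But the sets $\{L_j,F_j\}$, $\{E_j\}$ and $\{A_j\}$ are free classes that partition **V**, so there is no inducing weighting.

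## 5 Crossings

Imagine two settings of the noise variables that give **W** the same values. A **splice** is a vector $x\in\{0,1\}^{\mathbf V}$, which tells each vertex which of the two settings to take its noise from. The constant splices **0** and **1** stand for the original settings.

We describe the most that each variable could reveal about the splice. Proceeding from parents to children, define the **input** and the **disclosure** of X by
$$I_X(x)=\big(x_X,\ (D_Z(x))_{Z\in \mathrm{Parents}(X)}\big),$$
$$D_X(x)=\begin{cases}\ast & \text{if } X\in\mathbf W \text{ and } I_X(x)\in\{I_X(\mathbf 0),I_X(\mathbf 1)\},\\ I_X(x)&\text{otherwise,}\end{cases}$$
where ∗ is a new symbol. Every variable discloses its whole input, except that a member of **W** may not distinguish the two original settings.

Splices x and y are **linked by A** if $D_A(x)=D_A(y)$. A **crossing** of length T is a sequence $\mathbf 0=x^0,x^1,\dots,x^T=\mathbf 1$ in which each consecutive pair is linked by some member of **S**. Whether a crossing exists depends only on G, **O** and **S**.

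**Theorem 2:** **S** is inducible if and only if there is no crossing. More precisely:

(i) If there is no crossing, then for every ε > 0 there is a finite model with a binary common part K such that the distribution of (K, **W**) is within total variation distance ε of one in which K is a fair bit independent of **W**.

(ii) If there is a crossing of length T, then every model and every choice of functions $g_A$, for A in **S**, satisfy
$$\sum_w\ \sum_{k\ne k'}p(k,w)\,p(k',w)\ \le\ (T-1)\,\delta. \tag{1}$$
Here p(k, w) is the probability that **W** = w and every $g_A(A)$ equals k, and δ is the probability that the $g_A(A)$ are not all equal.

Exact agreement can violate faithfulness, but the theorem also bears on faithful distributions. On fixed finite state spaces with at least two states per variable, faithful distributions are dense among the Markov ones (Meek 1995). So if **S** is inducible, some limit of faithful distributions has a common part not determined by **W**. If **S** is not inducible, (1) excludes such a limit on any fixed state spaces.

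Call **W** **flat** if none of its members is an ancestor of another. In that case links are easy to find.

**Lemma 3:** Suppose **W** is flat and A is in **S**. If y is obtained from x by complementing some free A-classes, on each of which x is constant, then x and y are linked by A.

**Example 3.** Let $L_1,L_2,L_3$ be latent, let **S** = {A, B, C} and **W** = {H, H′}, and assign parents as follows.

| Variable | H | H′ | A | B | C |
|---|---|---|---|---|---|
| Parents | $L_1,L_2$ | $L_2,L_3$ | $H,L_3$ | $L_1,L_3$ | $L_1,H'$ |

By Lemma 3, the following steps form a crossing.

1. Complement the free A-classes $\{L_1,L_2,H\}$, $\{B\}$ and $\{C\}$.
2. Complement the free B-classes $\{L_2\}$ and $\{A\}$.
3. Complement the free C-class $\{L_2,L_3,H'\}$.

So **S** is not inducible, and (1) holds with right side 2δ. Yet $L_1$ is an ancestor of all three members of **S**, and each pair is joined by an inducing path into both ends. For A and C the path is
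$$A\leftarrow L_3\to H'\leftarrow L_2\to H\leftarrow L_1\to C.$$

Adding a latent parent of A, B and C makes **S** inducible. It does not change the inducing path graph, because A, B and C have no children and so cannot be interior vertices of an inducing path. Hence the inducing path graph does not determine inducibility, and (1) can distinguish graphs that no conditional independence test distinguishes.

## 6 Three Variables and Four

**Theorem 3:** If **S** has three members and **W** is flat, then **S** is inducible if and only if there is an inducing weighting. This can be decided in polynomial time.

Under these hypotheses, if any mechanisms leave a common part even slightly uncertain given **W**, then modular addition produces one that is exactly independent of **W**. The number three enters through rounding: if three non-integers have an integer sum, then the sum of their fractional parts has only two possible values.

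The next theorem shows what happens when either hypothesis is dropped.

**Theorem 4:** Deciding from G, **O** and **S** whether **S** is inducible is in PSPACE. It is PSPACE-complete

(a) for each fixed size |**S**| ≥ 3, and

(b) for each fixed size |**S**| ≥ 4, even when **W** is flat.

Both problems remain hard under the following promise: either **S** is not inducible, or there is a model in which every variable is binary, the members of **S** are equal with probability one, and their value is not a function of **W**.

## 7 Open Questions

**Question 1:** When can the common part be made exactly independent of **W**? For pairs, and for triples with **W** flat, this is possible whenever **S** is inducible. In general Theorem 2 gives only an arbitrarily good approximation.

**Question 2:** What is the criterion if the members of **S** may disagree with vanishing probability while the state spaces grow without bound?

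It differs from the criterion of Theorem 2. In Example 3, let $L_1$ and $L_3$ equal 1 with probability α, and let $L_2$ equal 1 with probability $\alpha^{3/2}$. Let H and H′ be the disjunctions of their parents, and A, B and C the conjunctions of theirs. The probability of disagreement is at most $2\alpha^{5/2}$, and for small α,
$$E\,\big|E[(-1)^B\mid H,H']\big|=1-2\alpha^2 .$$
Take $n=\lceil\alpha^{-9/4}\rceil$ independent copies, and add the copies of A, of B and of C modulo 2. As α → 0, both $2n\alpha^{5/2}$ and $(1-2\alpha^2)^n$ tend to zero. The three sums therefore approach a shared fair bit independent of **W**.

## 8 Historical Note

Inducing paths and the graph that records them are due to Verma and Pearl. Our question starts from the discussion of spurious causal dependencies in Section 3 of Spirtes (1991).

The closest work is Evans (2021). He proved that two variables can be equal and independent of the other measured variables, with those others also *mutually* independent, exactly when the two are densely connected. Lemma 1 adapts the device of his parity constructions, and Theorem 1 is a counterpart of his theorem without the mutual independence requirement. In his Section 9.1, Evans raises the extension of his problem to larger sets, and shows by an example that his pairwise graph does not decide it. Example 3 plays the same role for inducing path graphs. We leave the distribution of **W** free, and our theorems do not settle his version.

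For larger sets, Steudel and Ay (2015) showed that perfect correlation requires a common ancestor, which covers the case in which **W** is empty. Khanna, Ansanelli, Pusey and Wolfe (2023) treat perfect correlation when the other measured variables are constant. In both cases **W** carries no information, so the mechanisms of Examples 1 and 2 do not arise.

Splicing independent copies of the noise is the idea behind the inflation technique (Wolfe, Spekkens and Fritz 2019) and the possible worlds method (Fraser 2020), and (1) is an inequality of that type. Those methods test a given distribution or support. Theorem 2 shows that one explicit model decides our question for all distributions and all finite state spaces at once.

The notion of a common part comes from Gács and Körner (1973). Inducibility resembles secret key agreement with helpers (Csiszár and Narayan 2004), except that here a public message is heard only by the descendants of its sender. Adding independent copies modulo 2 is a standard form of privacy amplification. Our reduction starts from a theorem of Gopalan, Kolaitis, Maneva and Papadimitriou (2009), and uses their method of adding variables without changing connectivity.

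# Appendix

## A.1 Inducing Weightings

**Proof of Lemma 1.** Let the noise variables be uniform on ℤ/m. For X outside **W**, let the value of X consist of $U_X$ and the values of the parents of X. For X in **W**, let it consist of the differences $U_Z-U_X$ for Z in **N**(X), together with the values of the proper ancestors of X in **W**.

To see that this is a model, note that **N**(X) is the union of {X} and the sets **N**(Z) for parents Z outside **W**. By induction from parents to children, $U_X$ and the parents of X determine the noise on **N**(X) and the values of all proper ancestors of X in **W**.

In particular, a member A of **S** determines the noise on **N**(A), and all noise differences within **N**(X) for each ancestor X of A in **W**. It therefore determines the differences within every A-class, and the noise itself on the anchored class. Since λ sums to zero on each free class, A determines
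$$K_0=\sum_{X\in\mathbf V}\lambda(X)U_X .$$

Let σ ≠ 0 be the total weight, and let r ≥ 2 be its order in ℤ/m. Adding 1 to every noise variable preserves the noise distribution, leaves **W** unchanged, and adds σ to $K_0$. Hence the distribution of $K_0$ given **W** is invariant under the subgroup generated by σ, which consists of the multiples of m/r.

Represent $K_0$ in {0, …, m−1} and put $K=\lfloor rK_0/m\rfloor$. On every coset of that subgroup, K takes each of its r values once. So K is uniform conditional on **W**. Q.E.D.

**Proof of Theorem 1.** Lemma 1 shows that 2 implies 3.

If 1 fails, then A and B are independent given some **Z** ⊆ **W**. A common part is then independent of itself given **Z**, and so is a function of **Z**. Thus 3 implies 1.

Now assume 1, and let Z → X be an edge of the inducing path. The vertex Z is an endpoint or a non-collider, so it is not in **W**. The vertex X is an ancestor of an endpoint or of a collider, and hence of A or B, say of A. Let Y be the first member of **W** ∪ {A} on a directed path from X to A. Both Z and X are in **N**(Y). Thus consecutive vertices of the inducing path share an A-class or a B-class.

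Form a bipartite multigraph with the A-classes on one side and the B-classes on the other. Each vertex of G contributes an edge joining its two classes. By the preceding paragraph, some simple path joins the two anchored classes. Give weight 1 to the edges of that path and weight 0 to the rest. Each free class meets zero or two edges of the path. The path has odd length, since its ends are on opposite sides. So this is an inducing weighting modulo 2. Q.E.D.

## A.2 Crossings

Fix a model and two settings u and u′ of its noise variables. Write X[x] for the value of X when each vertex Z receives $u_Z$ if $x_Z=0$, and $u'_Z$ if $x_Z=1$.

**Lemma 2:** Suppose that u and u′ give **W** the same values. If $D_X(x)=D_X(y)$, then X[x] = X[y].

Proof. We use induction from parents to children. By the hypothesis for the parents of X, any two splices that give X the same input give it the same value. This settles the case in which the common disclosure is not ∗. If it is ∗, then X is in **W**, and each of the two inputs is $I_X(\mathbf 0)$ or $I_X(\mathbf 1)$. Both values therefore equal X[**0**] = X[**1**]. Q.E.D.

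**Proof of Theorem 2.** (i) Let the noise variables be fair bits $x_X$, and give X the value $D_X(x)$. This is a finite model, because $D_X(x)$ is a fixed function of $x_X$ and the values of the parents of X.

Let K(x) be 1 if a sequence of links by members of **S** joins x to **1**, and 0 otherwise. Linked splices have the same K, so K is a function of each member of **S**. There is no crossing, so K(**0**) = 0 and K(**1**) = 1. At both of these splices every member of **W** equals ∗. Thus **S** is inducible, and
$$\beta=E\,\big|E[(-1)^K\mid\mathbf W]\big|<1 .$$

Now let each variable consist of n independent copies of itself, and take the sum of the n copies of K modulo 2. This is a common part. The conditional expectations multiply, so β is replaced by $\beta^n$. The total variation distance from a fair bit independent of **W** is $\beta^n/2$, which tends to zero.

(ii) Draw u and u′ independently from the noise distribution. The left side of (1) is the probability of the following event: u and u′ give **W** the same values, the $g_A(A)$ all agree under u, and they all agree on a different value under u′.

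Suppose this event occurs. If $x^i$ and $x^{i+1}$ are linked by A, then by Lemma 2 they give $g_A(A)$ the same value. If the $g_A(A)$ agreed at every splice of the crossing, their common value would thus be the same at **0** and at **1**. So they disagree at one of the T − 1 interior splices.

For each fixed splice, the spliced noise has the original noise distribution. Disagreement there has probability δ, and the union bound gives (1).

Finally, if δ = 0, then (1) says that for each w at most one k has p(k, w) > 0. Every common part is then a function of **W**, so **S** is not inducible. Q.E.D.

**Proof of Lemma 3.** Let X be an ancestor of A in **W**. By flatness, **N**(X) is the set of all ancestors of X. So $D_X(x)$ depends only on the restriction of x to **N**(X), and equals ∗ if that restriction is constant.

The set **N**(X) lies within one A-class. Hence either x and y agree on it, or both are constant on it. In both cases $D_X(x)=D_X(y)$. The splices also agree on **N**(A). These disclosures and the coordinates on **N**(A) determine $D_A$. Q.E.D.

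## A.3 Three Variables

Let Λ be the subgroup of $\mathbb Z^{\mathbf V}$ generated by the indicator vectors of the free classes of the members of **S**.

**Lemma 4:** If $\mathbf S=\{A_1,A_2,A_3\}$, **W** is flat, and **1** is in Λ, then there is a crossing.

Proof. Write **1** as an integer combination of free classes. Let $n_j(X)$ be the coefficient of the $A_j$-class of X, taking the coefficient of an anchored class to be zero. Then $n_1(X)+n_2(X)+n_3(X)=1$ for every X.

Choose reals $\eta_1,\eta_2,\eta_3$ in (−1/3, 1/3), with sum zero, such that $1,\eta_1,\eta_2$ are linearly independent over the rationals. For 0 ≤ t ≤ 1 put
$$z_j(X,t)=t\left(n_j(X)-\tfrac13\right)+\tfrac23+\eta_j,\qquad x_X(t)=\sum_{j=1}^3\lfloor z_j(X,t)\rfloor .$$
At t = 0 all the floors are zero, and at t = 1 they are the $n_j(X)$. So x(0) = **0** and x(1) = **1**.

Call t *critical for j* if some $z_j(X,t)$ is an integer. There are finitely many such times, and neither 0 nor 1 is among them. Each has the form $a+b\eta_j$ with a and b rational and b ≠ 0. Any two of the $\eta_j$, together with 1, are linearly independent over the rationals. So no time is critical for two indices.

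We always have $\sum_j z_j(X,t)=2$. At a time that is not critical, the three fractional parts therefore sum to an integer strictly between 0 and 3. It follows that $x_X(t)$ is 0 or 1, so x(t) is a splice.

As t passes a time critical for j, only the j-th floors change. They change by the same amount throughout each $A_j$-class. They do not change on the anchored class, where $z_j$ stays between 0 and 1. All coordinates are 0 or 1 both before and after, so a class that changes is constant and is complemented. By Lemma 3 the two splices are linked by $A_j$. The successive values of x(t) at non-critical times form a crossing. Q.E.D.

**Proof of Theorem 3.** An inducing weighting amounts to a homomorphism $\mathbb Z^{\mathbf V}\to\mathbb Z/m$ that vanishes on Λ but not on **1**.

If **1** is in Λ, there is no such homomorphism. By Lemma 4 and Theorem 2, **S** is not inducible.

If **1** is not in Λ, decompose $\mathbb Z^{\mathbf V}/\Lambda$ as a direct sum of cyclic groups. Project onto a summand in which the image of **1** is nonzero. If that summand is infinite, reduce modulo a sufficiently large m. This gives an inducing weighting, and **S** is inducible by Lemma 1.

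The classes can be computed in polynomial time. Membership of **1** in Λ is the solvability of a system of linear equations over the integers, which is decidable in polynomial time (Kannan and Bachem 1979). Q.E.D.

## A.4 Complexity

The reduction passes through two intermediate problems.

A **flip system** with k colors consists of a finite set of cells and a family of nonempty sets of cells, called blocks. Each block has a color, and blocks of the same color are disjoint. Each block also has a possibly empty list of **guards**. A guard is a pair of cells that lie in no block of that block's color.

A configuration assigns a bit to each cell. A block is **movable** if the configuration is constant on it and the two cells of each of its guards agree. A move complements a movable block. Moves are reversible, and a move does not affect the movability of blocks of its own color. The system is **solvable** if some sequence of moves leads from the all-zero to the all-one configuration.

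**Lemma 5:** From a flip system with k ≥ 2 colors one can construct in polynomial time G, **O** and **S**, with |**S**| = k, such that:

1. if the system is solvable, then **S** is not inducible;
2. if it is not solvable, then in some model with all variables binary the members of **S** are equal and their value is not a function of **W**;
3. if there are no guards, then **W** is flat.

Proof. Make each cell a latent variable without parents, and add the following measured variables.

- For each guard of each block, add a guard variable whose parents are the two cells of the guard.
- For each block Γ and each c in Γ, add a variable $H_{\Gamma,c}$ whose parents are the cells of Γ and the guard variables of Γ.
- For each color j, add a variable $A_j$. Its parents are the $H_{\Gamma,c}$ for blocks Γ of color j, and the cells that lie in no block of color j.

Let $\mathbf S=\{A_1,\dots,A_k\}$. Claim 3 is immediate.

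For claim 1 we construct a crossing. Each measured variable is an ancestor of only one $A_j$, so changing its coordinate alone is a link by another member of **S**. We may therefore reset the coordinates of measured variables at will.

Consider a move of a block Γ of color j whose cells have value e. First set the coordinate of each guard variable of Γ to the common value of its two cells. These variables now disclose ∗. Next set the coordinate of each $H_{\Gamma,c}$ to e. Finally, complement simultaneously the coordinates of the cells of Γ and of the $H_{\Gamma,c}$.

Before and after this last step, the input of each $H_{\Gamma,c}$ equals its input at a constant splice, so it discloses ∗. The last step changes neither the coordinate of $A_j$ nor that of any ancestor of another parent of $A_j$. It is thus a link by $A_j$. Imitating a solution in this way, and then setting all measured coordinates to 1, gives a crossing. Theorem 2 now gives claim 1.

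For claim 2, let the cells be fair bits, and let each guard variable be the sum of its parents modulo 2. Let $H_{\Gamma,c}$ be 0 if Γ is movable, and the value of c otherwise.

A block Γ of color j is movable exactly when its guards hold and all its $H_{\Gamma,c}$ are zero. The cells of its guards are parents of $A_j$. Hence the parents of $A_j$ determine which blocks of color j are movable, and the value of every cell outside those blocks. That is, they determine the configuration up to moves of color j.

We can therefore let every $A_j$ be 1 if moves lead from the configuration to the all-one configuration, and 0 otherwise. At the two constant configurations every member of **W** is zero. The $A_j$ take different values at these two configurations, because the system is not solvable. Q.E.D.

A **betweenness system** consists of colored Boolean variables, each either *inner* or *outer*, and constraints written (p, u, q). In such a constraint p and q are outer, u is inner, and the three colors are distinct. It requires that u equal p or u equal q. Every inner variable occurs in some constraint.

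An outer variable may have guards. Each guard is an equation between two outer variables whose colors differ from its own. A **run** is a sequence of satisfying assignments from all zeros to all ones, in which each step changes one variable whose guards hold.

**Lemma 6:** From a betweenness system one can construct in polynomial time a flip system with the same colors that is solvable if and only if there is a run. It has guards only if the betweenness system does.

Proof. Create a cell for each constraint and a private cell for each outer variable. For each variable create a block of the same color. It consists of the cells of the constraints in which the variable occurs, and its private cell if it has one. Replace each guard by the corresponding pair of private cells. The conditions on colors make this a flip system.

Given a satisfying assignment, put the value p in the private cell of p, and the value p + q − u in the cell of (p, u, q). These values are bits, and constant assignments give the corresponding constant configurations. A step of a run changes all the cells of one block by the same amount, so it is a move. Hence a run yields a solution.

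Conversely, follow a solution. For each variable b, let $n_b$ be the number of times so far that its block has moved from 0 to 1, minus the number of times it has moved from 1 to 0. The private cell of p holds $n_p$, and the cell of (p, u, q) holds $n_p+n_u+n_q$.

Assign to each outer variable p the value $n_p$. Assign to an inner variable u the value 0 if $n_u\ge0$, and 1 otherwise. In the first case $n_p+n_q\le1$, so p or q is 0. In the second case $n_p+n_q\ge1$, so p or q is 1. Every constraint is thus satisfied.

Each move changes at most one variable and respects its guards. The assignment starts at all zeros. At the end all outer variables are 1, and hence so are all inner variables. Deleting repetitions gives a run. Q.E.D.

Two solutions of a Boolean formula are **neighbors** if they differ in one variable. They are **connected** if a sequence of neighboring solutions joins them. Gopalan et al. (2009) proved that deciding whether two given solutions of a 3-CNF formula are connected is PSPACE-complete.

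We also use their lifting argument. Suppose a formula is replaced by constraints on its variables and some new ones, in such a way that:

- every new solution restricts to an old solution;
- the extensions of each old solution form a nonempty connected set;
- any two neighboring old solutions can be extended by the same values of the new variables.

Then two new solutions are connected exactly when their restrictions are. Indeed, a path restricts to a path, and a path lifts by moving to a common extension before each step.

Call a formula **mixed** if every clause has the form u ⇒ (v ∨ w) or (v ∧ w) ⇒ u. Here u, v and w are variables, u is distinct from v and w, and v = w is allowed. Both constant assignments satisfy a mixed formula.

**Lemma 7:** It is PSPACE-hard to decide whether the two constant solutions of a mixed formula are connected.

Proof. Let a and b be solutions of a 3-CNF formula ψ in which no clause repeats a variable. By negating variables, assume that a is all zeros. Every clause then has a negative literal. Introduce variables z and z′, and take the clauses

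- C ∨ z′, for each clause C of ψ;
- ¬z′ ∨ z;
- ¬z ∨ z′ ∨ ℓ, for each literal ℓ true at b.

When (z, z′) = (0, 0), the solutions are those of ψ. When it is (1, 0), the only solution is b. When it is (1, 1), every assignment is a solution, and (0, 1) is excluded. So the constant solutions are connected exactly when a and b are connected in ψ.

Every clause now has a positive and a negative literal. Write each clause of length four as ℓ ∨ ℓ′ ∨ ℓ″ ∨ z′ with ℓ negative. Replace it by ℓ ∨ ℓ′ ∨ y and ¬y ∨ ℓ″ ∨ z′, where y is new.

The first two lifting conditions are clear. For the third, a solution that forces y = 1 and a solution that forces y = 0 differ in both halves of the original clause, so they are not neighbors. The resulting formula is mixed. Q.E.D.

**Lemma 8:** From a mixed formula φ one can construct in polynomial time a betweenness system with three colors, and another with four colors and no guards. Each has a run if and only if the constant solutions of φ are connected.

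Proof. We begin with three colors. The inner variables are the variables of φ, and have color 1. For j = 1, 2, 3, introduce outer variables $t_j$ and $f_j$ of color j. For each clause introduce its own outer variables p and q, of colors 2 and 3 respectively. The constraints are

- $(t_2,u,f_3)$ for every inner variable u;
- $(p,u,q)$, $(p,v,t_3)$ and $(t_2,w,q)$ for a clause u ⇒ (v ∨ w);
- $(p,u,q)$, $(p,v,f_3)$ and $(f_2,w,q)$ for a clause (v ∧ w) ⇒ u.

The guards are as follows.

| Variable | Guards |
|---|---|
| $t_1$ and $f_1$ | $t_2=f_3$ |
| $t_3$ and $f_2$ | $t_1=f_1$ |
| $t_2$ | $f_1=f_3$ and $t_1=t_3$ |
| $f_3$ | $t_1=t_2$ and $f_1=f_2$ |

*The clauses.* Suppose every $t_j$ is 1 and every $f_j$ is 0. We check the lifting conditions. For a clause u ⇒ (v ∨ w), the constraints say that u ∈ {p, q}, p ≤ v and q ≤ w. These imply the clause.

Suppose the clause holds. If u = 0, then (p, q) = (0, 0) is admissible. If u = 1, then (p, q) = (v, w) is admissible. In either case every other admissible pair differs from this one in one place, so the admissible pairs are connected.

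Now take two neighboring solutions of φ. If they differ in u, then v or w is 1, and (1, 0) or (0, 1) is admissible for both. If u = 0 in both, then (0, 0) is admissible for both. If u = 1 in both, consider the solution in which the changed variable is 0. Any pair admissible for it is admissible for the other.

Clauses of the second form follow by complementing all variables. Different clauses have different p and q, so the lifting conditions hold for the whole formula.

*From a path to a run.* Suppose the constant solutions of φ are connected. Starting from all zeros, change $t_3,t_1,t_2$ in that order. The guards permit this. The constraints hold, because all inner variables are 0 and each constraint contains a p, a q or $f_3$, which is still 0.

Next lift a path for φ, ending with every inner variable and every p and q equal to 1. Finally change $f_3,f_1,f_2$ in that order. Again the guards permit this, and each constraint contains a p, a q or $t_2$, which is 1.

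*From a run to a path.* Take the first assignment of the run at which $(t_2,f_3)=(1,1)$, and the last earlier one at which $(t_2,f_3)=(0,0)$. Strictly between them, this pair is constantly (1, 0) or constantly (0, 1). Reversing a run and complementing all its variables gives another run, and turns a stretch of the second kind into one of the first. We may thus assume there is a stretch that begins with a change of $t_2$ from 0 to 1, has $(t_2,f_3)=(1,0)$ throughout, and ends with a change of $f_3$ from 0 to 1.

During the stretch, $t_1$ and $f_1$ cannot change. The opening step requires $f_1=f_3=0$, and the closing step requires $t_1=t_2=1$. Hence $t_1\ne f_1$, so $t_3$ and $f_2$ cannot change either. The remaining guards of those two steps give $t_3=1$ and $f_2=0$.

The inner variables therefore satisfy φ throughout the stretch. The constraints $(t_2,u,f_3)$ force them to be all 0 at its beginning and all 1 at its end. So the constant solutions of φ are connected.

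*Four colors.* Delete $t_1$, $f_1$ and all guards. Identify $t_2$ and $t_3$ as one variable t, and identify $f_2$ and $f_3$ as one variable f. Give the inner variables color 1, each p color 2, t color 3, and f color 4. Give q color 4 in clauses of the first form, and color 3 in clauses of the second. Every constraint then has three distinct colors.

A path for φ gives a run: change t, lift the path, and change f. Conversely, after reversing and complementing if necessary, a run has a stretch with (t, f) = (1, 0) that is entered from (0, 0) and left for (1, 1). As before, this stretch gives a path between the constant solutions of φ. Q.E.D.

**Proof of Theorem 4.** Given splices x and y, work from parents to children. At each vertex record which of x, y, **0** and **1** have equal inputs, and which have equal disclosures. This decides in polynomial time whether x and y are linked by a member of **S**. A crossing can thus be guessed one step at a time in polynomial space. By Savitch's theorem, the closure of PSPACE under complement, and Theorem 2, inducibility is in PSPACE.

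Lemmas 5, 6 and 8 transform a mixed formula into an instance with |**S**| = 3, and into an instance with |**S**| = 4 and **W** flat. Adding unused colors gives each larger fixed size. If the constant solutions of the formula are connected, then **S** is not inducible. If they are not connected, then the binary model described in the theorem exists. Hardness follows from Lemma 7, again because PSPACE is closed under complement. Q.E.D.
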